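\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Mdag}{\mathcal M^{\dagger}}
\newcommand{\Mep}{\mathcal M^{\mathrm{ep}}}

\title{\bf Pathwise Differentiability of Optimal Policy Values:\\ A Short Proof by Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular off-policy inference for the optimal value of a Markov decision process depends on whether that value has an influence function. Wei (2025) proved that, in a finite discounted model, it has one precisely when the efficient influence functions of all optimal policies coincide.

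We give a shorter, self-contained proof. If the doubly robust score takes its $Q$-function from a perturbed law and its occupancy ratio from the true law, it is unbiased under both laws. The change in a policy's value is therefore \emph{exactly} the change in the mean of one bounded function, and the theorem follows by dominated convergence and compactness. No expansion of the Bellman resolvent, decomposition of a likelihood score, or stability inequality is needed. One argument covers both sampled transitions and whole episodes, for any closed policy class.
\end{abstract}

\noindent{\it Keywords:} Double robustness; efficient influence function; envelope theorem; tied optimal policies.

\section{Introduction}\label{sec:intro}

In offline reinforcement learning, decision rules must be judged from data that another rule produced. For a target policy chosen in advance, this problem of off-policy evaluation has a well-developed efficiency theory: the efficient influence function (EIF) is a doubly robust score built from a $Q$-function and an occupancy ratio \citep{kallus}. The best value over a class of policies is harder to treat, because a maximum can have a kink where two policies tie.

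For a single treatment decision, \citet{luedtke} determined which ties destroy pathwise differentiability. For Markov decision processes (MDPs), \citet{kern} obtained directional derivatives of the finite-horizon optimal value in the transition kernel, and \citet{zhu} found non-Gaussian limits for estimated optimal values under ties. \citet{lu} handle ties in the average-reward problem by smoothing the Bellman equation.

The criterion for discounted MDPs is the main theorem of \citet{wei}, stated there as Theorem~3.1, Corollary~3.2 and Theorem~3.3: the optimal value is pathwise differentiable if and only if all optimal policies have the same fixed-policy EIF.\footnote{Numbering follows the version of \citet{wei} whose Section~3 treats the auxiliary transition-sampling experiment. ``The revision'' means the arXiv version current in January 2027. Its Theorem~4.2 states the criterion for episodes and the class of all stationary policies.} The proof expands the value in the parameters of the MDP, uniformly over policies. It then rewrites the linear term as an inner product with the likelihood score, and finally optimizes the expansion. As outlined in its main text, the revision keeps this plan and adds an estimate for states reached outside the true support. A uniform expansion is also the starting point of \citet[Proposition~2]{park} in a related policy-learning problem.

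This paper replaces the expansion and the score calculation by the identity
\begin{equation}\label{eq:key}
  \Psi(P;\pi)-\Psi(P_0;\pi)=(P-P_0)F_P^\pi .
\end{equation}
Here $\Psi(P;\pi)$ is the value of $\pi$ under $P$, and $F_P^\pi$ is the doubly robust score with the $Q$-function of $P$ and the occupancy ratio of the truth $P_0$. The proof becomes simpler in three ways.
\begin{itemize}
  \item First, \eqref{eq:key} has no remainder, so there is no error term to control uniformly over policies. We use only that $Q$-functions and occupancies are bounded and continuous, and we never differentiate them.
  \item Second, the right side is already an integral over the observed data. The influence function can be read off without splitting the likelihood score into components or describing the tangent space.
  \item Third, \eqref{eq:key} holds for transitions and episodes alike, and requires overlap only at $P_0$. Both versions of the criterion, and the fixed-policy efficiency bound, come from one proof.
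\end{itemize}

The criterion is Wei's, and the ingredients of our proof are known. Identity \eqref{eq:key} is the double robustness of \citet{kallus} and \citet{tang}, applied once under each law. It is also an observed-data form of the simulation lemma, which goes back to \citet{kearns}. \citet[Lemma~C.6]{wei} proves double robustness too, and uses it to bound the bias of estimators. Deducing pathwise differentiability from a von Mises expansion is standard \citep[Section~3.2]{kennedy}. Our comparison of maximizers is the classical one of \citet{danskin} and \citet{milgrom}, and the path that exhibits the kink is the one used in the revision. What we contribute is the use of \eqref{eq:key}, with a moving policy, in place of the perturbation analysis. Every ingredient that we use is proved below.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the theorem and compares the proofs, and Section~\ref{sec:traj} deduces the efficiency bound for episodes. Appendix~\ref{app:main} contains the whole proof of the theorem.

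\section{Problem Formulation}\label{sec:setup}

\subsection{Sampling Experiments and Parameter of Interest}

An MDP consists of an initial law $\mu$ and a kernel $g(\mathrm dr,\mathrm ds'\mid x)$, which draws the reward and next state at each state--action \emph{cell} $x=(s,a)$. Data are collected under a behavior policy $b$ in one of two experiments.
\begin{itemize}
  \item In the \emph{augmented transition experiment} $\Mdag$, we observe $S_0\sim\mu$ and an independent transition $(S,A,R,S')$, where $S\sim f$, $A\sim b(\cdot\mid S)$ and $(R,S')\sim g(\cdot\mid S,A)$.
  \item In the \emph{episode experiment} $\Mep$, we observe $(S_0,A_0,R_0,\ldots,S_{T+1})$, generated by running $b$ in the MDP from $S_0\sim\mu$.
\end{itemize}
In both cases the observation $O$ consists of $S_0$ and transitions $(X_t,R_t,S_t')$, $0\le t\le T$. In $\Mdag$ we take $T=0$ and $(X_0,R_0,S_0')=((S,A),R,S')$. In $\Mep$ we take $X_t=(S_t,A_t)$ and $S_t'=S_{t+1}$. The components $\mu,g,b$ (and $f$) vary freely. The letter $P$ denotes both a choice of components and the resulting law of $O$, and $PF$ is the mean of $F(O)$. The truth is $P_0$, with components $\mu_0,g_0$.

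Let $\E_P^\pi$ denote expectation when the stationary Markov policy $\pi$ is run forever in the MDP of $P$. Put
\[
  Q_P^\pi(x)=\E_P^\pi\Big[\sum_{t\ge0}\gamma^tR_t\Bigm|(S_0,A_0)=x\Big],
  \qquad
  V_P^\pi(s)=\sum_a\pi(a\mid s)Q_P^\pi(s,a),
\]
where the conditioning means that the process is started at $x$. The value of $\pi$ is $\Psi(P;\pi)=\sum_s\mu(s)V_P^\pi(s)$. For a policy class $\Pi$, the target and the optimal set are
\[
  \Psi^*(P)=\max_{\pi\in\Pi}\Psi(P;\pi),
  \qquad
  \Pi^*(P)=\arg\max_{\pi\in\Pi}\Psi(P;\pi).
\]

\begin{assumption}[Finite MDP]\label{ass:finite}
There are finitely many states and actions, rewards lie in a fixed compact interval, and $0\le\gamma<1$. The class $\Pi$ is a nonempty closed, hence compact, set of stationary Markov policies.
\end{assumption}

At the truth, define the discounted number of visits of $\pi$ to $x$ and the expected number of times $x$ is observed:
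\[
  \nu^\pi(x)=\E_{P_0}^\pi\sum_{t\ge0}\gamma^t\,\mathbf 1\{(S_t,A_t)=x\},
  \qquad
  n(x)=\sum_{t=0}^TP_0(X_t=x).
\]

\begin{assumption}[Overlap at the Truth]\label{ass:overlap}
If $\nu^\pi(x)>0$ for some $\pi\in\Pi$, then $n(x)>0$.
\end{assumption}

Set $w^\pi=\nu^\pi/n$ where $n>0$, and $w^\pi=0$ elsewhere. Assumption~\ref{ass:overlap} says that $nw^\pi=\nu^\pi$.

\subsection{Scores and Gradients}

A path $\{P_\epsilon\}$ through $P_0$ is \emph{regular with score} $h\in L_2(P_0)$ if its densities with respect to some measure $\lambda$ satisfy
\begin{equation}\label{eq:dqm}
  (\sqrt{p_\epsilon}-\sqrt{p_0})/\epsilon\longrightarrow\tfrac12h\sqrt{p_0}
  \quad\text{in }L_2(\lambda)\text{ as }\epsilon\to0 .
\end{equation}
A functional is \emph{pathwise differentiable} at $P_0$, with \emph{influence function} $D$, if $D\in L_2(P_0)$ has mean zero and the derivative of the functional along every regular path is $P_0(Dh)$. The EIF is the unique influence function in the closed linear span of the scores \citep[Chapter~25]{vdv}.

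Write $\delta_P^\pi(x,r,s')=r+\gamma V_P^\pi(s')-Q_P^\pi(x)$ for the Bellman residual, and define
\begin{equation}\label{eq:F}
  F_P^\pi(O)=V_P^\pi(S_0)+\sum_{t=0}^Tw^\pi(X_t)\,\delta_P^\pi(X_t,R_t,S_t'),
  \qquad
  D^\pi=F_{P_0}^\pi-\Psi(P_0;\pi).
\end{equation}
The weight $w^\pi$ is always computed at $P_0$, whatever $P$ is. In $\Mdag$ it equals $\omega^\pi/(1-\gamma)$, where $\omega^\pi(s,a)=(1-\gamma)\nu^\pi(s,a)/\{f(s)b(a\mid s)\}$ is the usual marginal ratio at the truth. Thus $D^\pi$ is the function denoted $D_{P_0}^{\dagger,\pi}$ by \citet{wei}. We do not assume that it is the fixed-policy EIF; this is the case $\Pi=\{\pi\}$ of the theorem.

\section{Pathwise Differentiability in Both Experiments}\label{sec:main}

\begin{theorem}[Existence of the efficient influence function]\label{thm:main}
Let Assumptions~\ref{ass:finite} and~\ref{ass:overlap} hold, in either $\Mdag$ or $\Mep$. Along every regular path with score $h$, the right and left derivatives of $\Psi^*(P_\epsilon)$ at zero are
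\begin{equation}\label{eq:env}
  \partial_+\Psi^*=\max_{\pi\in\Pi^*(P_0)}P_0(D^\pi h),
  \qquad
  \partial_-\Psi^*=\min_{\pi\in\Pi^*(P_0)}P_0(D^\pi h).
\end{equation}
Moreover:
\begin{enumerate}
  \item[(i)] If all $D^\pi$ with $\pi\in\Pi^*(P_0)$ equal one function $D$ almost surely, then $\Psi^*$ is pathwise differentiable at $P_0$ with EIF $D$. This holds in particular when the optimal policy is unique.
  \item[(ii)] If $\pi_1,\pi_2\in\Pi^*(P_0)$ and $D^{\pi_1}\ne D^{\pi_2}$ in $L_2(P_0)$, then along some regular path
  \[
    \partial_+\Psi^*-\partial_-\Psi^*\ge P_0(D^{\pi_1}-D^{\pi_2})^2>0 .
  \]
  Hence $\Psi^*$ has no influence function at $P_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statements]\label{rem:strength}
In $\Mdag$, part (i) contains Theorem~3.1 and Corollary~3.2 of \citet{wei}, and part (ii) contains Theorem~3.3. Assumption~4 of that paper implies both of ours: if $\nu^\pi(s,a)>0$, then $s$ is reachable and $\pi(a\mid s)>0$, so its overlap bounds give $n(s,a)>0$. That assumption also requires the initial law, mean rewards and transition probabilities to be differentiable along paths, which we do not need.

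The theorem remains true for any smaller family of regular paths that contains the tilts \eqref{eq:tilt} below, since these are the only paths we construct. They are affine in $\mu$ and $g$, preserve supports, and leave the behavior unchanged. They are therefore admissible in the original model, and in both models of Theorem~4.2 of the revision (unknown or known $b$). That theorem is the case of $\Mep$ in which $\Pi$ contains all stationary policies.
\end{remark}

To see what is saved, consider the steps that precede the envelope argument in \citet{wei}. The first is a perturbation expansion of the Bellman resolvent with a remainder uniform in $\pi$ (first half of Lemma~C.5). The second splits the likelihood score into four blocks, differentiates each MDP component, and reassembles the result as an inner product with $D^\pi$ (second half of Lemma~C.5, redone for episodes in Appendix~D.5). The third obtains continuity in $\pi$ from stability inequalities for occupancies and values (Lemmas~C.1 and~C.3). Quoting Danskin's theorem would shorten the envelope argument, but would leave the derivative to be computed and matched with the score.

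Here the first two steps are replaced by one telescoping sum (Lemma~\ref{lem:identity}) and one passage to the limit (Lemma~\ref{lem:limit}). In place of the third, we use that a uniformly convergent series of polynomials is continuous.

It matters which nuisance is held at the truth. The occupancy ratio of a perturbed law would require overlap along the path. The $Q$-function of a perturbed law is always defined and bounded, so \eqref{eq:key} stays exact even when $P$ reaches states that $P_0$ does not.

\section{Trajectory-Level Efficiency}\label{sec:traj}

Since Theorem~\ref{thm:main} already applies to episodes, the efficiency bound (the variance of the EIF) needs only a variance calculation. Put $\tau_\pi^2(x)=\int\delta_{P_0}^\pi(x,r,s')^2\,g_0(\mathrm dr,\mathrm ds'\mid x)$.

\begin{corollary}[Efficiency bound for episodes]\label{cor:bound}
Let Assumptions~\ref{ass:finite} and~\ref{ass:overlap} hold in $\Mep$. For each $\pi\in\Pi$, the EIF of $\Psi(\cdot\,;\pi)$ is $D^\pi$, and the efficiency bound is
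\begin{equation}\label{eq:bound}
  \var_{P_0}\{V_{P_0}^\pi(S_0)\}+\sum_{x:\,n(x)>0}\frac{\nu^\pi(x)^2\,\tau_\pi^2(x)}{n(x)} .
\end{equation}
In case (i) of Theorem~\ref{thm:main}, the bound for $\Psi^*$ is \eqref{eq:bound} at any optimal $\pi$.
\end{corollary}

If the behavior chain is stationary at $P_0$ with state law $f$, then $n(s,a)=(T+1)f(s)b(a\mid s)$. The sum in \eqref{eq:bound} becomes $\var(\omega^\pi\delta_{P_0}^\pi)/\{(1-\gamma)^2(T+1)\}$, with the variance taken over one stationary transition. This recovers Theorem~5.7 of \citet{wei} and the bound in Corollary~5.9 of that paper.

\section{Final Remarks}\label{sec:final}

Double robustness is usually checked after an influence function has been derived. For policy values it pays to reverse the order: double robustness under two laws gives an exact difference formula, and an exact formula can be evaluated at a policy that changes with the law.

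Our subject has been the existence and form of the EIF. The results of \citet{wei} on particular estimators, including the sequential, smoothing and post-selection procedures, are separate and are not reproved here.

\begin{thebibliography}{99}

\bibitem[Danskin(1967)]{danskin}
Danskin, J. M. (1967). \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer.

\bibitem[Kallus and Uehara(2022)]{kallus}
Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research} 70(6). arXiv:1909.05850.

\bibitem[Kearns and Singh(2002)]{kearns}
Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 209--232.

\bibitem[Kennedy(2022)]{kennedy}
Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

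\bibitem[Kern et al.(2019)]{kern}
Kern, P., Simroth, A. and Z\"ahle, H. (2019). First-order sensitivity of the optimal value in a Markov decision model with respect to deviations in the transition probability function. arXiv:1909.07781.

\bibitem[Lu et al.(2026)]{lu}
Lu, N., Lee, E., Ao, R., Simchi-Levi, D. and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

\bibitem[Luedtke and van der Laan(2016)]{luedtke}
Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44(2), 713--742.

\bibitem[Milgrom and Segal(2002)]{milgrom}
Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70(2), 583--601.

\bibitem[Park et al.(2026)]{park}
Park, S., Lu, W. and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

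\bibitem[Tang et al.(2019)]{tang}
Tang, Z., Feng, Y., Li, L., Zhou, D. and Liu, Q. (2019). Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv:1910.07186.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wei(2025)]{wei}
Wei, H. (2025). Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809.

\bibitem[Zhu et al.(2019)]{zhu}
Zhu, Y., Dong, J. and Lam, H. (2019). Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471.

\end{thebibliography}

\appendix

\section{Technical Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{An exact identity and its limit}

Assumptions~\ref{ass:finite} and~\ref{ass:overlap} are in force throughout. Let $\theta_P$ be the finite array whose row $x$ lists the mean reward and the transition probabilities at $x$. It ranges over a compact set. In the series defining $Q_P^\pi$ and $\nu^\pi$, the coefficient of $\gamma^t$ is a polynomial in $(\theta_P,\pi)$, bounded uniformly in $t$. Hence $F_P^\pi(O)$ is uniformly bounded and, for each $O$, continuous in $(\theta_P,\pi)$. Likewise $\Psi(P;\cdot)$ is continuous, so $\Pi^*(P)$ is nonempty.

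\begin{lemma}[Double Robustness under Two Laws]\label{lem:identity}
For every $P$ and every $\pi\in\Pi$,
\[
  PF_P^\pi=\Psi(P;\pi)\qquad\text{and}\qquad P_0F_P^\pi=\Psi(P_0;\pi).
\]
In particular, \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
Write $Q,V,\delta$ for $Q_P^\pi,V_P^\pi,\delta_P^\pi$. Under $P$, each residual in \eqref{eq:F} has mean zero given $X_t$, by the Bellman equation. This gives the first equality.

For the second, let $e(x)=\int\delta(x,r,s')\,g_0(\mathrm dr,\mathrm ds'\mid x)$. Since $nw^\pi=\nu^\pi$,
\[
  P_0F_P^\pi-P_0V(S_0)
  =\sum_x\nu^\pi(x)e(x)
  =\E_{P_0}^\pi\sum_{t\ge0}\gamma^t\{R_t+\gamma V(S_{t+1})-Q(S_t,A_t)\}.
\]
When actions follow $\pi$, the mean of $Q(S_t,A_t)$ given $S_t$ is $V(S_t)$. As $V$ is bounded, the right side telescopes to $\Psi(P_0;\pi)-P_0V(S_0)$.
\end{proof}

\begin{lemma}[Slope with a Moving Policy]\label{lem:limit}
Take a regular path with score $h$, nonzero numbers $\epsilon_k\to0$, and policies $\pi_k\to\pi$ in $\Pi$. Then
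\[
  \frac{\Psi(P_{\epsilon_k};\pi_k)-\Psi(P_0;\pi_k)}{\epsilon_k}\longrightarrow P_0(D^\pi h).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dqm} and the Cauchy--Schwarz inequality,
\[
  \frac{p_\epsilon-p_0}{\epsilon}
  =\frac{\sqrt{p_\epsilon}-\sqrt{p_0}}{\epsilon}\,(\sqrt{p_\epsilon}+\sqrt{p_0})
  \longrightarrow hp_0\quad\text{in }L_1(\lambda).
\]
In particular $P_0h=0$. The functions $F_k=F_{P_{\epsilon_k}}^{\pi_k}$ are uniformly bounded, so by \eqref{eq:key} the quotient in the lemma equals $P_0(F_kh)+o(1)$. By dominated convergence it tends to $P_0(F_{P_0}^\pi h)=P_0(D^\pi h)$, provided that $F_k\to F_{P_0}^\pi$ $P_0$-almost surely. This holds by continuity if $\theta_{P_{\epsilon_k}}\to\theta_{P_0}$, as it does under Assumption~4 of \citet{wei}. In that setting the proof is complete.

For a general path, only the rows at unobserved cells can fail to converge. Indeed, $P_{\epsilon_k}\to P_0$ in total variation, and each entry of a row with $n(x)>0$ is a ratio of means of bounded functions of $O$ whose denominator tends to $n(x)$. Arguing along subsequences, we may thus assume that $\theta_{P_{\epsilon_k}}\to\bar\theta$, where $\bar\theta$ agrees with $\theta_{P_0}$ on $\{n>0\}\supseteq\{\nu^\pi>0\}$. It remains to see that, almost surely, the score \eqref{eq:F} for $\pi$ is the same under these two arrays.

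Let $\gamma>0$, and call a state or cell reachable if $\pi$ visits it with positive probability in the true MDP. The reachable cells are those with $\nu^\pi>0$. From a reachable start, $\pi$ visits only such cells, so $V$ and $Q$ at that start are the same under both arrays. Almost surely no other values enter \eqref{eq:F}: the state $S_0$ is reachable, and so are $X_t$ and $S_t'$ whenever $w^\pi(X_t)>0$. If $\gamma=0$, then $Q$ is the mean reward, and almost surely only its values on $\{\nu^\pi>0\}$ enter.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the one-sided derivatives.}
Take $\epsilon_k\downarrow0$ and $\pi_k\in\Pi^*(P_{\epsilon_k})$, and pass to a subsequence along which $\pi_k\to\bar\pi\in\Pi$. For every $\pi\in\Pi^*(P_0)$, optimality gives
\begin{equation}\label{eq:sandwich}
  \Psi(P_{\epsilon_k};\pi)-\Psi(P_0;\pi)
  \le\Psi^*(P_{\epsilon_k})-\Psi^*(P_0)
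  \le\Psi(P_{\epsilon_k};\pi_k)-\Psi(P_0;\pi_k).
\end{equation}
Both outer terms tend to zero by Lemma~\ref{lem:limit}. So does the gap in the second inequality, which is $\Psi^*(P_0)-\Psi(P_0;\pi_k)$. Hence $\bar\pi\in\Pi^*(P_0)$.

Now divide \eqref{eq:sandwich} by $\epsilon_k$. By Lemma~\ref{lem:limit}, the outer terms tend to $P_0(D^\pi h)$ and $P_0(D^{\bar\pi}h)$. Thus $\bar\pi$ attains the maximum in \eqref{eq:env}, and the choice $\pi=\bar\pi$ shows that the middle term converges to this maximum. Every sequence $\epsilon_k\downarrow0$ has such a subsequence, which proves the formula for $\partial_+\Psi^*$. The reversed path $\{P_{-\epsilon}\}$ has score $-h$ and gives the formula for $\partial_-\Psi^*$.

\medskip
\emph{Step 2: the functions $D^\pi$ and their differences are scores.}
Each of them has the form $h=u(S_0)+\sum_{t=0}^Tv(X_t,R_t,S_t')$, where $u$ and $v$ are bounded, $u$ has mean zero under $\mu_0$, and $v(x,\cdot,\cdot)$ has mean zero under $g_0(\cdot\mid x)$ for every $x$. Keep the behavior components fixed and, for small $|\epsilon|$, set
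\begin{equation}\label{eq:tilt}
  \mu_\epsilon=(1+\epsilon u)\mu_0,\qquad g_\epsilon=(1+\epsilon v)g_0 .
\end{equation}
These are again an initial law and a kernel. Uniformly in $O$,
\[
  \frac{\mathrm dP_\epsilon}{\mathrm dP_0}
  =\{1+\epsilon u(S_0)\}\prod_{t=0}^T\{1+\epsilon v(X_t,R_t,S_t')\}
  =1+\epsilon h+o(\epsilon),
\]
so this path is regular with score $h$.

\medskip
\emph{Step 3: conclusion.}
In case (i), both derivatives in \eqref{eq:env} equal $P_0(Dh)$ along every regular path, so $D$ is an influence function. It is itself a score by Step~2, and is therefore the EIF. In case (ii), take the path with score $h=D^{\pi_1}-D^{\pi_2}$. Then \eqref{eq:env} gives
\[
  \partial_+\Psi^*-\partial_-\Psi^*\ge P_0(D^{\pi_1}h)-P_0(D^{\pi_2}h)=P_0h^2>0 ,
\]
so $\Psi^*$ is not differentiable along this path. \qed

\section{Technical Proofs in Section \ref{sec:traj}}

\begin{proof}[Proof of Corollary \ref{cor:bound}]
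Theorem~\ref{thm:main}(i), applied to the class $\{\pi\}$, shows that $D^\pi$ is the EIF of $\Psi(\cdot\,;\pi)$. Under $P_0$, the $t$th summand of $F_{P_0}^\pi$ has mean zero given $S_0$, the earlier transitions and $X_t$. The summands are therefore uncorrelated with one another and with $V_{P_0}^\pi(S_0)$. Their variances add up to $\sum_xn(x)w^\pi(x)^2\tau_\pi^2(x)$, which gives \eqref{eq:bound}. The statement about $\Psi^*$ is Theorem~\ref{thm:main}(i) for the class $\Pi$.
\end{proof}

\end{document}
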